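\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{The critical order of the PPM data compressor for universal coding and for classification of Markov sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Texts are often classified by appending them to training texts and compressing the result with PPM. We study the classical versions of PPM (escape methods A, C and D, with an escape available in every context) when the order $k$ may grow with the text length $n$. For every stationary ergodic source of entropy $h>0$, PPM attains the entropy if $k\to\infty$ and $k\le(1-\eps)(\log n)/h$. It misses the entropy by a positive amount per letter if $k\ge(1+\eps)(\log n)/h$, and in particular if the order is unbounded. For Markov sources with positive transition probabilities, and test texts of length between $\log^3n$ and a suitable power of $n$, the same order is critical for classification. Below it the classifier is consistent, provided $k$ is at least the memory. Above it, for almost every source, about half of the nearby sources are preferred to the true one with probability tending to 1.
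\end{abstract}

\textbf{keywords:} data compression, PPM, classification, homogeneity test, universal code, stationary ergodic source.

\section{Introduction}

Any data compressor can be used as a classifier. Suppose that $x$ and $y$ are long texts by two known authors, and that a shorter text $z$ was written by one of them. We compress $x$, $y$, $xz$ and $yz$, and give $z$ to the author after whose text it takes fewer bits. This rule has been applied to authorship, language and topic identification \cite{KPK,TH,MWH}. Some of the best results were obtained with prediction by partial matching, or PPM \cite{CW,Moffat,Howard}.

Ryabko, Guskov and Selivanova \cite{RGS} proposed to treat the rule as a procedure of mathematical statistics. They state that it is consistent for sources of finite memory and any universal code, and they build a homogeneity test on it. PPM heads their list of codes. Their argument takes as given that the conditional probabilities of the code converge to those of the source.

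For PPM this property depends on the order $k$, the length of the longest context in use. With a fixed order PPM is not universal. If the memory of the source is unknown, the order must therefore grow with the length of the text, or be unbounded. On the other hand, experiments show that compression deteriorates when the order is large \cite{CT}.

The theory known to us concerns other objects. Consistent classifiers have been built from empirical frequencies \cite{Gutman,RR} and from cross parsing \cite{ZM}. The twice-universal code \cite{R84}, and the related measure that is called PPM in \cite{DS}, are mixtures over all orders and have no escapes. The variant PPM$^*$ has been analysed on a specially constructed sequence \cite{JM}.

Here we show that the behaviour of PPM changes at the order $(\log n)/h$, where $n$ is the length of the text and $h$ is the entropy. For compression we prove this for every stationary ergodic source of positive entropy. For classification we prove it for Markov sources with positive transition probabilities, when the test text has length between $\log^3n$ and a suitable power of $n$.

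Above the critical order the classifier has a bias which does not vanish as the training texts grow. For instance, take PPMC of unbounded order with update exclusion. Let $x$ and $z$ consist of independent bits with probability $0.3$ of a one, and let $y$ consist of independent bits with probability $0.1$. If $|x|=|y|=n$ and $|z|=\lfloor\sqrt n\rfloor$, then in the limit $z$ takes about $1.51$ bits per letter after $x$ and about $1.47$ after $y$. So it is given to the wrong source with probability tending to 1.

Several ideas come from earlier work. The length $(\log n)/h$ is known from the theorems of Ornstein and Weiss on entropy estimation and recurrence \cite{OW90,OW93}. The excess loss above it resembles that of the nearest neighbour rule \cite{CH}. Poisson approximation and renewal theory are standard tools for word counts, suffix trees and tries \cite{JS,RS,Janson}. Our upper bound on the length of the test text is the crossover length found for Lempel--Ziv compression in \cite{Puglisi}. The new ingredients are an inequality on escapes which holds for every word, and a formula for the limit code length from which the bias can be read.

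\section{Definitions and problem formulations}

The alphabet $A$ has $Q\ge2$ letters, two of which are called $0$ and $1$. We write $\log$ for the binary logarithm. The \emph{contexts} of position $i$ in a text $x_1x_2\ldots$ are the suffixes of $x_1\ldots x_{i-1}$.

{\it The code.} PPM of order $k\in\{0,1,\ldots,\infty\}$ keeps a count for each context $w$ with $|w|\le k$ and each letter $a$. There are two usual ways to do this.
\begin{itemize}
\item With \emph{full counts}, it is the number of occurrences of $wa$ in $x_1\ldots x_{i-1}$.
\item With \emph{update exclusion}, it is the same number if $|w|=k$. If $|w|<k$, it is the number of different letters that precede these occurrences, the beginning of the text being treated as one more letter.
\end{itemize}
The second count never exceeds the first, and they vanish together.

To encode $x_i$, the coder goes through the contexts of length at most $k$, from the longest to the empty one. In each of them it ignores the letters that have a positive count in a context already visited. Let $N$ be the sum of the remaining counts, and $d$ the number of positive ones. If $N=0$, the context is skipped. Otherwise a letter with count $c>0$ and the escape to the next context get the following probabilities:
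\[
\begin{array}{c|ccc}
\text{method}&\text{A}&\text{C}&\text{D}\\ \hline
\text{letter}&c/(N+1)&c/(N+d)&(2c-1)/(2N)\\
\text{escape}&1/(N+1)&d/(N+d)&d/(2N)
\end{array}
\]
After the empty context, the letters never seen are equally likely. The escape keeps its probability even if all letters of $A$ have been seen. This is what happens when a byte-oriented coder is applied to a text that does not use all bytes.

Let $q_i(a)$ be the resulting probability of the letter $a$, so that $\sum_aq_i(a)\le1$. We put
\[
|\varphi_k(x_1\ldots x_n)|=-\sum_{i=1}^n\log q_i(x_i),
\]
ignoring the rounding of the arithmetic code, and call $-\log q_i(x_i)$ the \emph{cost} of position $i$. All results hold for each of the six versions just described. As in \cite{RGS}, we write
\[
|\varphi_k(z/y)|=|\varphi_k(yz)|-|\varphi_k(y)|.
\]

{\it The sources.} The limit Shannon entropy of a stationary source $\mu$ is $h(\mu)$. For a fixed $M\ge0$, let $\cM$ be the set of stationary Markov sources of memory at most $M$ whose transition probabilities are all positive. We regard $\cM$ as an open convex set of transition matrices, with Lebesgue measure. For $\nu\in\cM$ and $u,v\in A^M$, the forward and backward transition probabilities are
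\[
\pi_v(a)=\nu(va)/\nu(v),\qquad \rho_u(b)=\nu(bu)/\nu(u).
\]
The cross entropy is
\[
H(\mu,\nu)=-\sum_{v,a}\mu(va)\log\pi_v(a)=-\sum_{b,u}\mu(bu)\log\rho_u(b).
\]
For $\mu,\nu\in\cM$ we have $H(\mu,\nu)\ge h(\mu)$, with equality exactly when $\nu=\mu$. We call $\nu$ \emph{non-arithmetic} if $\log\pi_{0\ldots0}(0)/\log\pi_{1\ldots1}(1)$ is irrational. Almost every source in $\cM$ is non-arithmetic.

{\it The problems.} We consider three questions, with $k=k(n)$ and $n\to\infty$.

i) For which orders does PPM compress a text of length $n$ to the entropy of its source?

ii) How many bits does a text $z$ take after a text $y$ of length $n$ from another source?

iii) Let $x$ and $y$ have length $n$ and be generated by $\mu$ and $\nu$. Let $z$ have length $m$, and let the three texts be independent. The rule of \cite{RGS} gives $z$ to $\mu$ if
\[
\Delta=|\varphi_k(z/y)|-|\varphi_k(z/x)|
\]
is positive, and to $\nu$ if it is negative. For which orders is the rule consistent?

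In ii) and iii) we assume that, for a constant $\beta<1$,
\begin{equation}\label{len}
\log^3n\le m\le n^\beta .
\end{equation}

\section{The main theorems}

We begin with compression.

\begin{theorem}\label{univ}
Let $x_1x_2\ldots$ be generated by a stationary ergodic source of entropy $h$.

i) If $k\to\infty$ and $\limsup k/\log n<1/h$, where $1/0=\infty$, then with probability 1
\[
\lim_{n\to\infty}|\varphi_k(x_1\ldots x_n)|/n=h .
\]

ii) If $h>0$, there is a constant $\lambda>0$, depending on the source, such that whenever $\liminf k/\log n>1/h$, with probability 1
\[
\liminf_{n\to\infty}|\varphi_k(x_1\ldots x_n)|/n\ge h+\lambda .
\]
This includes the case $k=\infty$.
\end{theorem}

All proofs are in Appendix 2, and here we only comment on the statements. Part ii) says that PPM of unbounded order attains the entropy of no ergodic source of positive entropy. No mixing is assumed, so the counts of long contexts need not have a limit law. In its place we use a property of every word: the number of escapes that end in a context seen more than $B$ times is $O(nB^{-1/5})$. Positive entropy forces a linear number of escapes. Hence a positive fraction of the letters is predicted from a bounded number of observations, however long the text is.

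Next we describe the limit code length for Markov sources. For a context $w$, let $U$ be the $Q\times Q$ table whose entry $U_{b'a'}$ is the number of occurrences of $b'wa'$. Let $F(U,b,a)$ be the number of bits that PPM spends in the context $w$, where $|w|<k$, if the next longer context is $bw$ and the letter is $a$.

Explicitly, $F=0$ if $U_{ba}>0$. Otherwise we delete the columns $a'$ with $U_{ba'}>0$. The count of a remaining column is its sum (full counts) or the number of its positive entries (update exclusion). If all these counts vanish, then $F=0$. If not, $F$ is minus the logarithm of the probability of $a$ when $a$ has a positive count, and of the escape when it does not.

For distributions $\rho$ and $\pi$ on $A$, let $U_N$ be the table of $N$ independent pairs with law $\rho\times\pi$. Define
\begin{equation}\label{G}
G_{ba}(\rho,\pi)=\sum_{N\ge1}\frac1N\,E\,F(U_N,b,a),
\end{equation}
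\begin{equation}\label{S}
S(\mu,\nu)=\frac1{H(\mu,\nu)\ln2}\sum_{u,v\in A^M}\ \sum_{a,b\in A}\mu(bu)\,\mu(va)\,G_{ba}(\rho_u,\pi_v),
\end{equation}
where $\rho_u$ and $\pi_v$ belong to $\nu$.

\begin{theorem}\label{rate}
Let $\mu,\nu\in\cM$. Let $y$, of length $n$, be generated by $\nu$, and let $z$, of length $m$, be generated independently by $\mu$. Suppose that $k\ge M$ and that (\ref{len}) holds with $\beta<h(\mu)/H(\mu,\nu)$. Put $L=|\varphi_k(z/y)|/m$.

i) If $\limsup k/\log n<1/H(\mu,\nu)$, then $L\to H(\mu,\nu)$ in probability.

ii) If $\liminf k/\log n>1/H(\mu,\nu)$ and $\nu$ is non-arithmetic, then $L\to S(\mu,\nu)$ in probability.

iii) If $\mu\ne\nu$, there is $\lambda>0$ such that $P\{L>h(\mu)+\lambda\}\to1$, with no further condition on $k$.
\end{theorem}

The classification rule works when the limit of $L$, as a function of $\nu$, is smallest at $\nu=\mu$. The function $H$ has this property. We shall show that, for almost every $\mu$, the function $S$ is not even stationary at $\nu=\mu$.

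\begin{theorem}\label{class}
Consider problem iii) for sources from $\cM$, with $k\ge M$.

i) Let $\mu\ne\nu$, let $z$ be generated by $\mu$, and let (\ref{len}) hold with $\beta<h(\mu)/H(\mu,\nu)$. If $\limsup k/\log n<1/h(\mu)$, then $P\{\Delta>\lambda m\}\to1$ for some $\lambda>0$.

ii) Almost every $\mu\in\cM$ has the following property. Let (\ref{len}) hold with any $\beta<1$, and let $\liminf k/\log n>1/h(\mu)$. Say that a source \emph{wins} if $z$ is given to it with probability tending to 1, whichever of $\mu,\nu$ generated $z$. Then, among the sources $\nu$ in the ball of radius $r$ around $\mu$, the fraction for which $\nu$ wins tends to $1/2$ as $r\to0$. So does the fraction for which $\mu$ wins.
\end{theorem}

Thus, above the critical order, the decision between two close sources is typically fixed by the training sources alone.

{\it An example.} Take a binary alphabet, memoryless sources, and method C or D with update exclusion. Writing $\bar b=1-b$, we obtain in Appendix 2 that
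\begin{equation}\label{bin}
S(\mu,\nu)=2+\frac1{H(\mu,\nu)}\sum_{a,b}\mu(b)\mu(a)\log\bigl(1-\nu(\bar b)\nu(a)\bigr).
\end{equation}
The sources with $\mu(1)=0.3$ and $\nu(1)=0.1$ are non-arithmetic. For them $h(\mu)\approx0.881$ and $H(\mu,\nu)\approx1.103$, whereas $S(\mu,\mu)\approx1.512$ and $S(\mu,\nu)\approx1.470$. This is the example from the Introduction.

{\it The homogeneity test.} The test of \cite{RGS} is based on the $2\times2$ table of true sources against decisions. Form this table from one training text of each source and a fixed number of test texts. If one of the sources wins, the table has an empty column with probability tending to 1. It then gives no evidence that the sources differ.

{\it The choice of the order.} Let $k=\lfloor c\log n\rfloor$ with $c>0$, and let $m\ge\log^3n$ and $\log m=o(\log n)$. If $c<1/\log Q$, then PPM is universal, and it classifies every pair of different sources from $\cM$ consistently. If $c>1/\log Q$, it has neither property, since $c>1/h(\mu)$ for all $\mu$ close to the uniform source.

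We do not treat the case $k\sim(\log n)/h$, or test texts as long as the training texts. Nor do we treat coders that start from another context, as PPM$^*$ does, or that adapt or remove the escape probability.

\section{Appendix 1}

Here we collect the known facts used below, apart from the ergodic and Shannon--McMillan--Breiman theorems.

(K1) For a stationary ergodic source and any sequence of lossless codes for words of length $n$, the lower limit of the code length per letter is at least $h$ with probability 1 \cite{Barron}, \cite[Ch.~II]{Shields}.

(K2) For a two-sided stationary ergodic sequence, let $R_l$ be the least $j\ge1$ with $x_{1-j-l}\ldots x_{-j}=x_{1-l}\ldots x_0$. Then $l^{-1}\log R_l\to h$ with probability 1 \cite{OW93}, \cite[Ch.~II]{Shields}.

(K3) Fix $\mu,\nu\in\cM$. For both sources, the probability of a letter given any adjacent word lies in an interval $[\theta_0,\theta]$ with $0<\theta_0\le\theta<1$. Both sources mix exponentially: for events $E,E'$ that depend on stretches separated by $g\ge0$ letters,
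\[
P(E\cap E')=P(E)P(E')\bigl(1+O(\theta_1^g)\bigr),\qquad\theta_1<1 .
\]
These standard properties of finite chains have two consequences. First, a stretch of $l$ letters equals a given earlier stretch, overlapping or not, with probability at most $\theta^l$. Second, the number of occurrences of a word $w$ in $n$ letters from $\nu$ has variance $O(n\nu(w))$, uniformly in $w$. Indeed, a shift $s<|w|$ contributes a covariance of at most $\nu(w)\theta^s$, and mixing handles the larger shifts.

We also use the exponential law of large numbers for finite chains. If $w$ has length $l=O(\log n)$ and is generated by $\mu$, then for each $\eps>0$ there is $\eps'>0$ with
\[
P\bigl\{|\log\nu(w)+lH(\mu,\nu)|>\eps\log n\bigr\}=O(n^{-\eps'}).
\]

(K4) The Markov renewal theorem \cite[Sec.~VII.4]{Asmussen}. Let $\xi_0,\xi_1,\ldots$ be an irreducible finite Markov chain with stationary law $\varpi$, and let $\tau$ be a positive function on its states. Suppose that the sums of $\tau$ over cycles do not all lie in one discrete subgroup of $\mathbb R$. If the functions $g_\xi$ are piecewise continuous and have compact support, then from any initial state
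\[
\lim_{s\to\infty}E\sum_{j\ge0}g_{\xi_j}\Bigl(s-\sum_{l<j}\tau(\xi_l)\Bigr)
=\frac{\sum_\xi\varpi(\xi)\int g_\xi}{\sum_\xi\varpi(\xi)\tau(\xi)} .
\]

Finally, we note what the table of methods gives. In a context with remaining total $N\ge1$, the escape has probability at least $1/(2N)$. A letter with count $c>0$ has probability at least $c/(2N)$, and within $Q/N$ of $c/N$. At most $Q$ contexts are not skipped, because each of them brings a new letter. In particular, position $i$ costs $O(\log 2i)$.

\section{Appendix 2: proofs}

{\it Proof of Theorem \ref{univ}.}
We start with an arbitrary word $x_1\ldots x_n$. Write $x[s,i)=x_s\ldots x_{i-1}$, and let $N(s,i)$ be the number of positions $j<i$ that have $x[s,i)$ as a context. This number is nondecreasing in $s$. For $s\le i$, the number of these positions with $x_j=x_i$ is $N(s,i+1)$.

For $2\le i\le n+1$, let $s(i)$ be the least $s$ with $N(s,i)>0$, and put $N_i=N(s(i),i)$. So $x[s(i),i)$ is the longest context seen before. The function $s(i)$ is nondecreasing, and $N_2=1$.

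Call $i\in\{2,\ldots,n\}$ an \emph{escape position} if $s(i+1)>s(i)$, that is, if $x_i$ has not been seen in this context. For such $i$ put
\[
w_i^*=x[s(i+1),i),\qquad N_i^*=N(s(i+1),i).
\]
Thus $w_i^*$ is the longest context in which $x_i$ has been seen. If $x_i$ has never been seen, we put $N_i^*=i$ instead. At escape positions $N_i,N_{i+1}\le N_i^*$, and at all other positions $N_{i+1}\le N_i$.

{\it Claim.} For every word of length $n$ and every $B\ge1$, the number of escape positions with $N_i^*>B$ is $O(nB^{-1/5})$. The constant depends only on $Q$.

{\it Proof of the claim.}
We may assume $Q\le B<n$. Put $t=\lfloor(B/Q)^{1/5}\rfloor$, so that $1\le t^5\le n$. Call the positions to be counted \emph{large}.

Call a word \emph{heavy} if it is a context of more than $t^3$ of the $n$ positions. Heavy words form a tree, in which the parent of a word is obtained by deleting its first letter. Different leaves are contexts of disjoint sets of positions, so there are at most $n/t^3$ leaves. A \emph{fork} is a heavy word with at least two heavy children. Altogether the forks have at most $2n/t^3$ heavy children.

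We discard three kinds of large positions $i$.

a) The letter $x_i$ has never been seen. There are at most $Q$ such positions. For all other large positions the word $w_i^*$ is heavy.

b) $s(\min(i+t,n+1))-s(i+1)>t^2$. The sum of these differences over all $i$ is at most $tn$, so there are at most $n/t$ such positions.

c) The word $w_i^*$ is shorter than $t^2$, or one of its $t^2$ longest proper suffixes is a fork. Go up the tree from such a word until the root or a child of a fork is reached. This takes fewer than $t^2$ steps. The word is determined by the node reached and the number of steps, so there are at most $t^2(1+2n/t^3)$ such words. Each of them equals $w_i^*$ for at most $Q^2$ positions, because the word $x_{s(i+1)-1}w_i^*x_i$ occurs at $i$ for the first time.

In all, $O(n/t)$ positions are discarded. Cut $\{1,\ldots,n\}$ into $\lceil n/t\rceil$ blocks of at most $t$ consecutive positions. It is enough to show that a block cannot contain three remaining large positions $i<i_1<i'$.

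Suppose it does, and put $s_0=s(i+1)$ and $s'=s(i'+1)$. Since $i$ is not of kind b) or c), we have $s'\le s_0+t^2\le i$. Since $i_1$ is an escape position, $s(i')>s_0$, and hence $N(s_0,i')=0$.

Take any position counted in $N_{i'}^*=N(s',i')$ and move it back by $i'-i$. The resulting position $j$ has the context $x[s',i)$. It does not have the context $x[s_0,i)$, because $N(s_0,i')=0$. Let $s\in(s_0,s']$ be the least number such that $j$ has the context $x[s,i)$. Then either $x[s,i)$ is the whole past of $j$, or $j$ has a context $b\,x[s,i)$ with $b\ne x_{s-1}$.

The word $x[s-1,i)$ is heavy and $x[s,i)$ is not a fork, so $b\,x[s,i)$ is not heavy. Each $s$ therefore accounts for at most $1+(Q-1)t^3$ positions $j$. This gives $N_{i'}^*\le Qt^5\le B$, a contradiction, and the claim follows.

\smallskip
Put $\psi_i=\log N_i^*$ at escape positions, and $\psi_i=\log(N_i/N_{i+1})$ at the other positions $i\ge2$. The sequence $\log N_i$ starts at 0, is nonnegative, and rises only at escape positions. Its total fall is at most its total rise, so
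\begin{equation}\label{fall}
\sum_{i\text{ not an escape}}\psi_i\le\sum_{i\text{ an escape}}\psi_i .
\end{equation}

Apply the claim with $B,2B,4B,\ldots$ and add the bounds. This shows that the sum of $\log^+(N_i^*/B)$ over escape positions is $O(nB^{-1/5})$. The total fall of the sequence $\log^+(N_i/B)$ then has the same bound. At a position which is not an escape, $\psi_i$ is at most $\log B$ plus the fall of this sequence. Hence, for every set $I\subset\{2,\ldots,n\}$ and every $B\ge1$,
\begin{equation}\label{ui}
\sum_{i\in I}\psi_i\le|I|\log B+O(nB^{-1/5}).
\end{equation}

{\it Part i).} The lower bound is (K1). For the upper bound, let $W$ be the number of different subwords of length $k+1$ in $x_1\ldots x_n$. We first show that $W=o(n)$ with probability 1.

Choose $\eps>0$ with $2^{(k+1)(h+\eps)}=o(n)$. Let $\Omega_K$ be the set of sequences whose prefixes of every length $l\ge K$ have probability at least $2^{-l(h+\eps)}$. By the Shannon--McMillan--Breiman theorem, $P(\Omega_K)\to1$. For $k\ge K$, the places at which the shifted sequence lies in $\Omega_K$ give at most $2^{(k+1)(h+\eps)}$ different subwords. The other places have density $1-P(\Omega_K)$. So $W=o(n)$.

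Call a position $i>k$ \emph{old} if $x_{i-k}\ldots x_i$ has occurred before, and call all other positions \emph{new}. There are $k+W=o(n)$ new positions. At a new escape position every context visited has total at most $N_i^*$, so the cost is $O(1+\psi_i)$. At any other new position $i\ge2$ the letter is coded in $x[s(i),i)$, which is shorter than $k$. The cost is then at most $1+\psi_i$ with full counts, and $O(1)$ with update exclusion. By (\ref{ui}), with $B$ arbitrarily large, the new positions cost $o(n)$ in all.

An old position is coded in its context of length $k$. Let such a context occur $N$ times in all, and let $n_a$ of these occurrences be followed by $a$. If at the $j$th occurrence the letter already has count $c\ge1$, it gets probability at least $(c-\frac12)/(j-1+Q)$. Multiplying these bounds, we find that the old positions with this context cost at most
\[
\log\frac{N!}{\prod_an_a!}+O(\log(N+1)).
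\]
The first term is at most $-\sum_an_a\log p(a)$ for any distribution $p$. Fix $l$, and take for $p$ the conditional law of the source given the last $l$ letters of the context. There are at most $W$ contexts, so by concavity all old positions cost at most
\[
-\sum_{i=l+1}^n\log P(x_i|x_{i-l}\ldots x_{i-1})+O\bigl(W\log(1+n/W)\bigr).
\]
After division by $n$, this tends to the conditional entropy of order $l$. Letting $l\to\infty$ proves part i).

{\it Part ii).} Let $e$ be the number of escape positions. We can describe $x_1\ldots x_n$ by giving $x_1$, the set of escape positions and their letters, and then coding each other letter with its relative frequency $N_{i+1}/N_i$ in the longest context seen before. By (\ref{fall}) and (\ref{ui}), this takes at most
\[
\log\binom ne+e\log(QB)+O(nB^{-1/5}+\log n)
\]
bits. Take $B$ so large that the last term is eventually below $hn/2$. Then (K1) gives a constant $\delta>0$ such that $\liminf e/n\ge4\delta$ with probability 1. By the claim, for all sufficiently large $B$, the positions with $N_i\le B$ have lower density at least $3\delta$.

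Extend the source to a two-sided sequence. Let $p_i$ be the conditional law of $x_i$ given the infinite past, and let $A_i$ be its support. By the ergodic theorem, there is $\eta>0$ such that the positions with $\min_{a\in A_i}p_i(a)<\eta$ have density less than $\delta$.

Call $i$ \emph{bad} if some letter $a$ with $p_i(a)\ge\eta$ would make $i$ an escape position with $N_i^*>B$. This property depends only on the past. Given the past, a bad position actually is such an escape position with probability at least $\eta$. By the strong law for bounded martingale differences and the claim, bad positions have upper density $O(B^{-1/5}/\eta)$. We fix $B$ so large that this too is less than $\delta$.

Thus there is a set of positions $i>B$, of lower density at least $\delta$, at which every letter of $A_i$ has been seen in a context with full count at most $B$. At such a position, PPM of unbounded order escapes from all contexts with full count at most $B$ with probability at least $(2B)^{-Q}$. None of this probability goes to a letter of $A_i$. Hence
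\begin{equation}\label{waste}
q_i(A_i)\le1-(2B)^{-Q}.
\end{equation}

PPM of order $k$ gives the same probabilities as PPM of unbounded order whenever $i-s(i)<k$. This fails for only $o(n)$ positions $i\le n$. To see this, choose $h'<h$ with $n\le2^{kh'}$ for all large $n$. At a position where it fails, the recurrence time of the last $k$ letters is at most $2^{kh'}$. By (K2), the probability that $R_l\le2^{lh'}$ for some $l\ge K$ tends to 0 as $K\to\infty$, and the ergodic theorem applies. So, for the order $k(n)$, inequality (\ref{waste}) holds at $\delta n-o(n)$ positions at least.

For each $n$, the product $\prod_{i\le n}q_i(x_i)/\bigl(p_i(x_i)q_i(A_i)\bigr)$ has expectation 1. By Markov's inequality and the Borel--Cantelli lemma, it is at most $n^2$ for all large $n$. Therefore
\[
|\varphi_k(x_1\ldots x_n)|\ge-\sum_{i\le n}\log p_i(x_i)-\sum_{i\le n}\log q_i(A_i)-2\log n
\ge nh+\delta(2B)^{-Q}n-o(n).
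\]
This completes the proof.

\medskip
{\it Proof of Theorem \ref{rate}.}
Write $h=h(\mu)$ and $H=H(\mu,\nu)$, and put $J=\lceil2\log n/\log(1/\theta)\rceil$. The first $J$ letters of $z$ cost $O(\log^2n)=o(m)$, so we consider only positions $i>J$ of $z$. From now on $q_i$ refers to such a position in the text $yz$.

The context of length $J$ has been seen before with probability at most $2n\theta^J\le2/n$. So we may replace $k$ by $\min(k,J)$. Since $H\ge\log(1/\theta)$, this preserves the assumptions of each part.

For a fixed $i$, let $w_j$ be the context of length $j$, and define $b_j$ by $w_{j+1}=b_jw_j$. Put
\[
a=z_i,\qquad v=w_M,\qquad t_j=n\nu(w_j).
\]
Then $\theta_0t_j\le t_{j+1}\le\theta t_j$. Let $U(w)$ be the table of $w$ in the word $y$. Let $F^\circ(U,a)$ be the number of bits spent in a context of the highest order, where the counts are the column sums of $U$ and no letter is ignored. We shall compare the cost of position $i$ with
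\[
\gamma_i=\sum_{j<k}F(U(w_j),b_j,a)+F^\circ(U(w_k),a).
\]
At most $Q$ of these terms are nonzero, so $\gamma_i=O(\log n)$.

{\it Step 1: the counts made in $z$ do not matter.}
We show that, outside an event whose probability is a negative power of $n$,
\begin{equation}\label{static}
-\log q_i(a)=\gamma_i+o(1)\quad\text{for every value of }a .
\end{equation}
Both sides are $O(\log n)$, so their difference then tends to 0 in mean, uniformly in $i$.

Fix $\eps>0$ with $\beta+4\eps<h/H$, and let $l=\min(k,\lfloor(1-2\eps)(\log n)/H\rfloor)$. By (K3) we may assume that
\[
\nu(w_l)\ge2^{-lH}n^{-\eps},\qquad\mu(w_l)\le2^{-lh}n^{\eps}.
\]
Then $t_l\ge n^\eps$. By Chebyshev's inequality, we may also assume that each entry of $U(w_l)$ is $1+O(t_l^{-1/4})$ times its mean.

Call an earlier occurrence of $w_l$ in $yz$ \emph{stray} if it starts among the first $J$ letters of $y$, or ends at the last letter of $y$ or later. There are $O(\log n)$ special places for a stray occurrence: those near the two ends of $y$, and those overlapping the current context. Given $w_l$, the expected number of stray occurrences elsewhere is $O(m\mu(w_l))$.

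Suppose $l<k$. Then $m\mu(w_l)=O(n^{-\eps})$, and each special place holds $w_l$ with probability at most $\theta^l$. So we may assume that there are no stray occurrences. The counts of all contexts of length at least $l$ are then those given by the tables. Every letter has been seen in $w_l$, so shorter contexts contribute to neither side of (\ref{static}). The two sides are equal.

Suppose $l=k$. By Markov's inequality we may assume that there are at most $O(\log n)+n^\eps m\mu(w_k)$ stray occurrences. This is $o(t_k)$, because
\[
n^\eps m\mu(w_k)/t_k\le n^{\beta-1+3\eps}2^{k(H-h)}\le n^{\beta+3\eps-h/H}.
\]
Both sides of (\ref{static}) are then $-\log\pi_v(a)+o(1)$.

{\it Step 2: truncation.}
Fix $z$, and let $N$ be the sum of the entries of $U(w_j)$, so that $EN\le t_j$. The $j$th term of $\gamma_i$ vanishes if $N=0$, and is at most $\log2N\le N$ otherwise. Its mean is therefore at most $t_j$.

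Now let $t_j\ge1$. For $j<k$ the term vanishes unless $U_{b_ja}(w_j)=0$, which by (K3) has probability $O(1/t_j)$. For $j=k$ the term is $-\log\pi_v(a)+O(t_k^{-1/4})$ outside an event of probability $O(t_k^{-1/2})$. In both cases its second moment is $O(t_j^{1/4})$, since $\log^22N=O(N^{1/4})$. By the Cauchy--Schwarz inequality, the term is within $O(t_j^{-1/8})$ in mean of $0$ or of $-\log\pi_v(a)$, respectively.

For $T>1$, form $\gamma_i^T$ from $\gamma_i$ as follows. Keep the terms with $1/T\le t_j\le T$. If $t_k>T$, replace the last term by $-\log\pi_v(a)$. Delete all other terms. Since the numbers $t_j$ decrease geometrically,
\begin{equation}\label{trunc}
E|\gamma_i-\gamma_i^T|=O(T^{-1/8}).
\end{equation}
For fixed $T$, the sum $\gamma_i^T$ has a bounded number of terms, and its fourth moment given $z$ is bounded.

{\it Step 3: Poisson approximation.}
Fix $T$. Since $t_j\ge n\theta_0^j$, there is $\eps_0>0$ such that, for large $n$, every context with $t_j\le T$ has length at least $2\ell$, where $\ell=\lfloor\eps_0\log n\rfloor$.

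Take positions $i,i'$ with $|i-i'|>2J$. With probability $1-O(J^2\theta^\ell)$, all subwords of length $\ell$ in their contexts of length $J$ are different. Fix such a $z$. Let $w$ and $w'$ be contexts kept in $\gamma_i^T$ and $\gamma_{i'}^T$. Then two different occurrences of $w$ or $w'$ in $y$ overlap in fewer than $\ell$ letters, so their right ends are more than $\ell$ apart.

A joint factorial moment of the entries of $U(w)$ and $U(w')$ is a sum over tuples of different occurrences. By mixing, the tuples in which all gaps exceed $J$ give the corresponding product of means, up to $o(1)$. In any other tuple, group the occurrences into clusters separated by gaps larger than $J$. Summation over the first occurrence of a cluster gives a factor $O(T)$. Summation over each later one gives a factor $O(J\theta^\ell)=o(1)$. So these tuples contribute $o(1)$.

The means are bounded, so the method of moments applies uniformly. The entries of the two tables are jointly within $o(1)$, in total variation, of independent Poisson variables. The entry $(b',a')$ of $U(w_j)$ corresponds to the mean
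\[
n\nu(b'w_ja')=t_j\,\rho_{u_j}(b')\,\pi_v(a'),
\]
where $u_j$ consists of the first $M$ letters of $w_j$.

Let $\Gamma_i^T$ be the conditional mean of $\gamma_i^T$, given $z$, when each table has this Poisson law. It is a bounded function of $z_{i-J}\ldots z_i$. Since fourth moments are bounded,
\[
E\gamma_i^T=E\Gamma_i^T+o(1),\qquad E\gamma_i^T\gamma_{i'}^T=E\Gamma_i^T\Gamma_{i'}^T+o(1).
\]
By mixing, the covariance of $\Gamma_i^T$ and $\Gamma_{i'}^T$ tends to 0. As $J=o(m)$, the variance of the average of the $\gamma_i^T$ tends to 0. Together with Step 1 and (\ref{trunc}), this gives
\begin{equation}\label{conc}
L-E\gamma_i\to0\ \text{ in probability},\qquad E\gamma_i=E\Gamma_i^T+O(T^{-1/8})+o(1).
\end{equation}
By stationarity, these expectations do not depend on $i>J$.

{\it Step 4: parts i) and ii).}
In case i), $t_k\to\infty$ in probability. So $\Gamma_i^T=-\log\pi_v(a)$ with probability tending to 1, and $E\Gamma_i^T\to H$.

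In case ii), $t_k\to0$ in probability. Let $f_{ba}(t;\rho,\pi)$ be the mean of $F(U,b,a)$ when the entries of $U$ are independent Poisson variables with means $t\rho(b')\pi(a')$. Extend $z$ to the left as a stationary sequence. Then
\[
E\Gamma_i^T=E\sum_{j\ge M}\mathbf 1\{1/T\le t_j\le T\}\,f_{b_ja}(t_j;\rho_{u_j},\pi_v)+o(1).
\]
Given $v$ and $a$, the words $b_ju_j$ form an irreducible Markov chain with stationary law $\mu(bu)$. At each step $\ln t_j$ decreases by $-\ln\rho_{u_j}(b_j)$, whose stationary mean is $H\ln2$. The loops at $0\ldots0$ and $1\ldots1$ have incommensurable lengths, since $\nu$ is non-arithmetic. So (K4) gives
\[
E\Gamma_i^T\to\frac1{H\ln2}\sum_{u,v,a,b}\mu(bu)\mu(va)\int_{1/T}^Tf_{ba}(t;\rho_u,\pi_v)\,\frac{dt}t .
\]
Conditioning on the sum of the entries, and using $\int_0^\infty e^{-t}t^{N-1}\,dt/N!=1/N$, we get
\begin{equation}\label{int}
\int_0^\infty f_{ba}(t;\rho,\pi)\,\frac{dt}t=G_{ba}(\rho,\pi).
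\end{equation}
Both parts now follow from (\ref{conc}) on letting $T\to\infty$.

{\it Step 5: part iii).}
By Pinsker's inequality, with the missing mass of $q_i$ put on a dummy letter,
\[
E\bigl(-\log q_i(z_i)\bigr)-h\ge E\max_{a'}|q_i(a')-\mu(a'|v)|^2 .
\]
In view of Step 1 and (\ref{conc}), it is enough to bound the right side away from 0.

Since $\mu\ne\nu$, we have $\pi_v\ne\mu(\cdot|v)$ with a fixed positive probability. Consider such $v$, and fix a large $T$. If $t_k>T$, then by Steps 1 and 2 the distribution $q_i$ is close to $\pi_v$ with probability bounded below.

If $t_k\le T$, let $j\le k$ be the first index with $t_j\le T$, so that $t_j\ge\theta_0T$. Choose a letter $b'\ne b_j$ and consider two events. In the first, the only nonzero entry of $U(w_j)$ is a one at $(b',0)$. In the second, the only nonzero entries are ones at $(b',0)$ and $(b',1)$. By Step 3, both events have probability bounded below.

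Outside the exceptional event of Step 1, we have $q_i(0)=1/2+o(1)$ in the first case and $q_i(0)\le1/3+o(1)$ in the second. One of these values differs from $\mu(0|v)$ by at least $1/12-o(1)$. This completes the proof.

\medskip
{\it Proof of Theorem \ref{class}.}
Part i) follows from Theorem \ref{rate} i) for the pair $(\mu,\mu)$ and Theorem \ref{rate} iii) for the pair $(\mu,\nu)$.

For part ii), note that $F(U_N,b,a)\le\log2N$, and that $F$ vanishes if the pair $(b,a)$ occurs. Hence the series (\ref{G}) converges locally uniformly in the complex domain
\[
\sum_{(b',a')\ne(b,a)}|\rho(b')\pi(a')|<1 .
\]
So $S$ is real analytic on $\cM\times\cM$. Let $g(\mu)$ be the gradient of $S(\mu,\nu)$ with respect to $\nu$ at $\nu=\mu$.

{\it Claim.} The function $g$ is not identically zero.

{\it Proof of the claim.}
It is enough to consider memoryless sources. The function $H(\mu,\cdot)$ has its minimum at $\mu$, so its gradient there is zero. We must therefore find a point $\nu=\mu$ at which
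\[
\Phi(\mu,\nu)=\sum_{a,b}\mu(b)\mu(a)\,G_{ba}(\nu,\nu)
\]
has a nonzero derivative in $\nu$.

{\it Full counts.} Let $\nu(0)=1-\eta$ and $\nu(a)=\eta/(Q-1)$ for $a\ne0$. We show that $\partial\Phi/\partial\eta$, taken at $\mu=\nu$, tends to 1 as $\eta\to0$. Below, $c$ denotes positive constants depending on $Q$.

Let $K$ be the number of nonzero letters in the $N$ pairs that form $U_N$. It is binomial with parameters $2N$ and $\eta$. Writing $\|F\|$ for the $L_2$ norm of $F=F(U_N,b,a)$, we have for $\eta\le1/2$
\begin{equation}\label{score}
\Bigl|\frac{\partial}{\partial\eta}\frac{EF}N\Bigr|
=\frac{|E\,F\cdot(K-2N\eta)|}{N\eta(1-\eta)}\le\frac{2\|F\|}{\sqrt{N\eta}} .
\end{equation}
There are four cases.

1) $b=a=0$. The term $N=1$ of (\ref{G}) equals $\eta$. Indeed, a pair in row 0 gives $F=0$, and any other pair gives $F=1$. For $N\ge2$, the pair $(0,0)$ is absent with probability at most $(2\eta)^N$, so $\|F\|\le(2\eta)^{N/2}\log2N$. By (\ref{score}), $\partial G_{00}/\partial\eta=1+O(\eta^{1/2})$.

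2) $b\ne0$, $a=0$. If $K\le N/2$, then $F=O((K+1)/N)$. The event $K>N/2$ has probability at most $4^N\eta^{N/2}$. Moreover, $F=0$ unless $(b,0)$ is absent, which has probability at most $e^{-cN\eta}$. By H\"older's inequality,
\[
\|F\|=O\bigl(e^{-cN\eta}(1+N\eta)/N\bigr)=O(1/N).
\]
Hence $\partial G_{b0}/\partial\eta=O(\eta^{-1/2})$.

3) $b=0$, $a\ne0$. Here $F=0$ unless some nonzero column has a zero in row 0. For column 0 this has probability at most $(2\eta)^N$. For any other column it has probability $O(N\eta^2e^{-cN\eta})$. So
\[
\|F\|=O\bigl(((2\eta)^{N/2}+\eta\sqrt Ne^{-cN\eta})\log2N\bigr),
\]
and $\partial G_{0a}/\partial\eta=O(\eta^{-1/2}\log(1/\eta))$.

4) $b\ne0$, $a\ne0$. Here $\|F\|\le e^{-cN\eta^2}\log2N$, and $\partial G_{ba}/\partial\eta=O(\eta^{-3/2}\log(1/\eta))$.

At $\mu=\nu$, the weights $\mu(b)\mu(a)$ in the four cases are $1-O(\eta)$, $O(\eta)$, $O(\eta)$ and $O(\eta^2)$. So the derivative of $\Phi$ tends to 1.

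{\it Update exclusion.} First let $Q=2$. Let $Y_{b'a'}$ be the indicator of $U_{b'a'}>0$. Put $\kappa=\log3$ for method A, and $\kappa=2$ for methods C and D. Going through the possible tables, we find that
\[
F(U,b,a)=(1-Y_{ba})\Bigl[Y_{\bar ba}+(1-Y_{b\bar a})\,Y_{\bar b\bar a}\bigl(1+(\kappa-2)Y_{\bar ba}\bigr)\Bigr].
\]
We use (\ref{int}) and Frullani's formula $\int_0^\infty(e^{-\alpha t}-e^{-\alpha't})\,dt/t=\ln(\alpha'/\alpha)$. They give
\[
G_{ba}=-\kappa\ln\nu(b)+(\kappa-1)\ln\bigl(1-\nu(\bar b)\nu(a)\bigr)+(\kappa-2)\ln\bigl(1-\nu(\bar b)\nu(\bar a)\bigr).
\]
For $\kappa=2$ this yields (\ref{bin}).

Differentiate $\Phi$ with respect to $\nu(1)$ at $\mu(1)=\nu(1)=1/3$. The first term of $G_{ba}$ contributes 0. The second contributes
\[
(\kappa-1)\Bigl(-\frac5{21}-\frac16+\frac8{15}\Bigr)=\frac9{70}(\kappa-1).
\]
The third contributes a rational multiple of $\kappa-2$. The total is nonzero for $\kappa=2$. It is also nonzero for $\kappa=\log3$, because $(\kappa-1)/(\kappa-2)$ is then irrational.

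Now let $Q$ be arbitrary. The function $F(U,b,a)$ depends only on which entries of $U$ vanish. So it is a linear combination of indicators that $U$ vanishes on a set $\Sigma$ of pairs, where $(b,a)\in\Sigma$. The coefficients sum to $F(0,b,a)=0$. By Frullani's formula, $G_{ba}$ is a linear combination of the functions
\[
\ln\sum_{(b',a')\in\Sigma}\nu(b')\nu(a').
\]
Differentiate in the direction that moves mass from the letter 0 to the letter 1, and let $\mu=\nu\to(2/3,1/3,0,\ldots,0)$. The derivatives of these functions stay bounded, so the terms of $\Phi$ with $a$ or $b$ outside $\{0,1\}$ contribute $o(1)$. The other terms are smooth up to the limit point, and on the face $\nu(0)+\nu(1)=1$ they agree with the binary ones. Hence the derivative tends to the nonzero value found for $Q=2$, and the claim follows.

\smallskip
The set $\cM$ is connected and $g$ is analytic, so $g(\mu)\ne0$ for almost every $\mu$. Take such a $\mu$ that is also non-arithmetic. Let $\nu$ be a non-arithmetic source at distance at most $r$ from $\mu$.

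For small $r$, Theorem \ref{rate} ii) applies to all four ordered pairs formed from $\mu$ and $\nu$, by continuity of $h$ and $H$. So, in probability,
\[
\frac\Delta m\to
\begin{cases}
S(\mu,\nu)-S(\mu,\mu)&\text{if $z$ is generated by $\mu$},\\
S(\nu,\nu)-S(\nu,\mu)&\text{if $z$ is generated by $\nu$}.
\end{cases}
\]
Both limits equal $g(\mu)\cdot(\nu-\mu)+O(r^2)$. Remove from the ball a slab of width $O(r^2)$ around the hyperplane $g(\mu)\cdot(\nu-\mu)=0$. On one side of the slab both limits are negative, and $\nu$ wins. On the other side both are positive, and $\mu$ wins. Each side fills a fraction $1/2-O(r)$ of the ball. This completes the proof.

\begin{thebibliography}{99}

\bibitem{RGS} B. Ryabko, A. Guskov and I. Selivanova, ``Using data-compressors for statistical analysis of problems on homogeneity testing and classification,'' arXiv:1701.04028, 2017.

\bibitem{KPK} O. V. Kukushkina, A. A. Polikarpov and D. V. Khmelev, ``Using literal and grammatical statistics for authorship attribution,'' \emph{Probl. Inf. Transm.}, vol. 37, 2001.

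\bibitem{TH} W. J. Teahan and D. J. Harper, ``Using compression-based language models for text categorization,'' in \emph{Language Modeling for Information Retrieval}, Kluwer, 2003.

\bibitem{MWH} Y. Marton, N. Wu and L. Hellerstein, ``On compression-based text classification,'' in \emph{Proc. ECIR}, 2005.

\bibitem{CW} J. G. Cleary and I. H. Witten, ``Data compression using adaptive coding and partial string matching,'' \emph{IEEE Trans. Commun.}, vol. 32, 1984.

\bibitem{Moffat} A. Moffat, ``Implementing the PPM data compression scheme,'' \emph{IEEE Trans. Commun.}, vol. 38, 1990.

\bibitem{Howard} P. G. Howard, \emph{The Design and Analysis of Efficient Lossless Data Compression Systems}, Ph.D. thesis, Brown University, 1993.

\bibitem{CT} J. G. Cleary and W. J. Teahan, ``Unbounded length contexts for PPM,'' \emph{Computer J.}, vol. 40, 1997.

\bibitem{Gutman} M. Gutman, ``Asymptotically optimal classification for multiple tests with empirically observed statistics,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, 1989.

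\bibitem{RR} D. Ryabko and B. Ryabko, ``Nonparametric statistical inference for ergodic processes,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010; arXiv:0804.0510.

\bibitem{ZM} J. Ziv and N. Merhav, ``A measure of relative entropy between individual sequences with application to universal classification,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.

\bibitem{R84} B. Ryabko, ``Twice-universal coding,'' \emph{Probl. Inf. Transm.}, vol. 20, 1984.

\bibitem{DS} {\L}. D\c{e}bowski and T. Steifer, ``Universal coding and prediction on ergodic Martin-L\"of random points,'' arXiv:2005.03627, 2020.

\bibitem{JM} L. Jordon and P. Moser, ``A normal sequence compressed by PPM$^*$ but not by Lempel-Ziv 78,'' arXiv:2009.04827, 2020.

\bibitem{OW90} D. S. Ornstein and B. Weiss, ``How sampling reveals a process,'' \emph{Ann. Probab.}, vol. 18, 1990.

\bibitem{OW93} D. S. Ornstein and B. Weiss, ``Entropy and data compression schemes,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.

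\bibitem{CH} T. M. Cover and P. E. Hart, ``Nearest neighbor pattern classification,'' \emph{IEEE Trans. Inf. Theory}, vol. 13, 1967.

\bibitem{JS} P. Jacquet and W. Szpankowski, ``Autocorrelation on words and its applications: analysis of suffix trees by string-ruler approach,'' \emph{J. Combin. Theory Ser. A}, vol. 66, 1994.

\bibitem{RS} G. Reinert and S. Schbath, ``Compound Poisson and Poisson process approximations for occurrences of multiple words in Markov chains,'' \emph{J. Comput. Biol.}, vol. 5, 1998.

\bibitem{Janson} S. Janson, ``Renewal theory in the analysis of tries and strings,'' \emph{Theoret. Comput. Sci.}, vol. 416, 2012.

\bibitem{Puglisi} A. Puglisi, D. Benedetto, E. Caglioti, V. Loreto and A. Vulpiani, ``Data compression and learning in time sequences analysis,'' \emph{Physica D}, vol. 180, 2003.

\bibitem{Barron} A. R. Barron, \emph{Logically Smooth Density Estimation}, Ph.D. thesis, Stanford University, 1985.

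\bibitem{Shields} P. C. Shields, \emph{The Ergodic Theory of Discrete Sample Paths}, AMS, 1996.

\bibitem{Asmussen} S. Asmussen, \emph{Applied Probability and Queues}, 2nd ed., Springer, 2003.

\end{thebibliography}

\end{document}
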